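# One Posterior Draw, One Likelihood Step: A Single Plug-in Estimator for All Efficiently Estimable Parameters at Prior-Typical Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel debiased plug-in estimation (KDPE) seeks one fitted distribution that is efficient for all target parameters and is computed without influence functions. We prove that such a distribution exists in a prior-average sense. The model may be any dominated model that is differentiable in quadratic mean along a sequence of real coordinates whose scores span its tangent space. The prior need only give these coordinates conditional densities. The estimator is a posterior draw followed by one regularized, slightly randomized scoring step. When the truth follows the prior, we show that:

(i) its plug-in is rate-optimal for every parameter in every separable metric;

(ii) it is efficient for every parameter for which *any* estimator is efficient;

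(iii) under a Gaussian process prior on continuous log-densities over a compact space, one KDPE step with an explicit penalty is efficient for *every* pathwise differentiable parameter, with no Donsker, rate or remainder condition.

In the setting of (iii), a fixed penalty also gives a remainder bound at almost every individual truth. The exceptional truths depend on the target, and in infinite-dimensional models no estimator can avoid this.

## 1. Introduction

A good estimate of a distribution $P$ need not give a good estimate of a parameter $\psi(P)$. The usual remedies are targeted maximum likelihood (TMLE; van der Laan & Rubin, 2006), double machine learning (Chernozhukov et al., 2018) and higher-order corrections (Robins et al., 2008). Each is derived and run separately for each target.

Cho, Mukhin, Gan & Malenica (2024) asked whether one distribution can be debiased once and then used for all targets, including those specified later. Their estimator, KDPE, repeats penalized likelihood steps in a reproducing kernel Hilbert space (RKHS). Its guiding idea is that a universal RKHS approximates every influence function. Their theorem also assumes Donsker conditions, a negligible second-order remainder, and convergence to an interior fixed point. That last assumption cannot hold for nonatomic models (Remark 2).

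This leaves the underlying question open: **does an estimator lose anything by not knowing the target?** We show that it loses neither rate nor efficiency when the truth is typical for a prior. The key is to start from a *draw* from the posterior. Under the joint law, the data are an exact i.i.d. sample from this pre-estimate. Approximation of an influence function in $L^2$ is then enough, however slow it is.

**Contributions.**

1. *General semiparametric models* (Theorem 1). Under Assumptions 1 and 2, one estimator with values in the model competes with every estimator of every measurable parameter, in the prior-average sense. No smoothness of the parameter is assumed. The result extends to function-valued targets and gives confidence intervals without influence functions.
2. *The KDPE step itself* (Theorem 2). Under the Gaussian process prior attached to the kernel, one step is efficient in the same sense for every pathwise differentiable parameter. The dimension is arbitrary, and the kernel may be arbitrarily rough provided the process has continuous paths.
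3. *The limit of simultaneity* (Proposition 1). If the tangent spaces are infinite-dimensional, then for every estimator and almost every truth, some smooth target is not estimated at the root-$n$ rate.

Section 2 gives the setup, Sections 3 and 4 state the results, and the appendices contain the proofs.

### 1.1 Related Works

**Target-free plug-in estimators.** Bickel & Ritov (2003) showed that a rate-optimal estimator can be plugged into some classes of functionals efficiently, but not uniformly into all bounded linear ones. Sieves and the undersmoothed highly adaptive lasso are efficient for many targets, under approximation conditions on the influence function and a negligible remainder (Qiu et al., 2021; Hou et al., 2026). Chen et al. (2026) replace the KDPE iteration by a flow. For symmetric properties of discrete distributions, universal plug-in estimators were given by Acharya et al. (2017), who also argue by comparison with an arbitrary competitor, and by Han et al. (2018).

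These are pointwise or minimax results for restricted classes of targets. We remove the restriction on the target and average over the truth instead. Neither kind of result implies the other.

**Bayesian results.** The closest earlier result is the extension of Doob's (1949) theorem by Ritov et al. (2014). They show that a uniformly root-$n$ consistent estimator forces the Bayes estimator to be root-$n$ consistent with prior probability one. Semiparametric Bernstein–von Mises theorems give efficiency under further conditions on the prior and the target (Castillo & Rousseau, 2015; Rosa, 2026). Yiu et al. (2025) correct posterior draws using the influence function.

Such results concern a separate Bayes estimate for each target. These estimates are generally not the values of the targets at any one distribution. A posterior draw is one distribution, but it doubles the Bayes mean squared error, a fact also used by Blau & Michaeli (2018).

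**Borrowed tools.** Our update is Le Cam's one-step construction. The proof uses a Crank–Nicolson Metropolis proposal (Cotter et al., 2013) as a coupling device.

## 2. Problem Setup and Preliminaries

The sample $\mathbf O=(O_1,\dots,O_n)$ is i.i.d. from $P^*$ on a standard Borel space $\mathcal O$. The model $\mathcal M=\{P_\theta\}$ has jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. Here
$$\theta=(z,\xi_1,\xi_2,\dots)\in\mathcal Z\times\mathbb R^{\mathbb N},$$
and the Polish space $\mathcal Z$ holds any hyperparameters. The parametrization need not be identifiable. If it is defined only on a Borel subset, we assign a fixed member of $\mathcal M$ elsewhere. For $v\in\mathbb R^k$, the sum $\theta+v$ shifts $\xi_1,\dots,\xi_k$. Let $\Pi$ be a prior on $\theta$.

**Notation.** We write $Pf=\int f\,dP$, $\|f\|_P^2=Pf^2$, and $\mathbb P_n$ for the empirical measure. The Hellinger distance is scaled as $d_H(P,Q)=2\|\sqrt p-\sqrt q\|_{L^2(\mu)}$. The symbols $\mathbf P$ and $\mathbf E$ refer to the joint law in which $\theta^*\sim\Pi$ and $P^*=P_{\theta^*}$. Estimators may be randomized, and targets are Borel functions of $P$. A *field* is a jointly measurable function $g_\theta(o)$ with $g_\theta\in L_0^2(P_\theta)$ for almost every $\theta$.

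### 2.1 Efficiency at Prior-Typical Distributions

**Assumption 1.** For each $k$, the conditional prior of $(\xi_1,\dots,\xi_k)$ given all other components of $\theta$ has a Lebesgue density.

**Assumption 2.** For each $k$ and $\Pi$-almost every $\theta$, the map $v\mapsto P_{\theta+v}$ is differentiable in quadratic mean at $0\in\mathbb R^k$, with score fields $s_{\theta,1},\dots,s_{\theta,k}$.

We set the scores to zero on the exceptional set. Assumption 1 holds for every random series whose coefficients are independent and have densities given the hyperparameters. This includes Gaussian processes. Assumption 2 is preserved when part of the observation is discarded, so it allows missing data and latent variables.

Let $\mathcal T_\theta$ be the closed span of the $s_{\theta,j}$ in $L_0^2(P_\theta)$.

**Definition 1 ($\Pi$-efficiency).** An estimator $T_n$ of a real target $\psi$ is *$\Pi$-efficient* if, for some measurable $\phi_P(o)$ with $\phi_{P_\theta}\in\mathcal T_\theta$ almost everywhere,
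$$T_n-\psi(P^*)=\mathbb P_n\phi_{P^*}+o_{\mathbf P}(n^{-1/2}).\tag{1}$$

Equivalently, for each $\varepsilon>0$, the truths at which the remainder exceeds $\varepsilon/\sqrt n$ with probability above $\varepsilon$ have prior mass tending to zero. The expansion remains valid if the truth follows any $\Pi'\ll\Pi$. When $\mathcal T_\theta$ is the tangent space of the model, an estimator that is efficient in the usual sense at almost every truth is $\Pi$-efficient, by dominated convergence.

### 2.2 Posterior Draws

Let $\mathrm E_n$, $\operatorname{Var}_n$ and $\operatorname{Cov}_n$ denote posterior moments. Let $\theta^0$ be a posterior draw and put $P^0=P_{\theta^0}$. Then
$$(\theta^0,\mathbf O)\overset{d}{=}(\theta^*,\mathbf O).\tag{2}$$

The distribution $P^*$ is a measurable function of the infinite sample. Martingale convergence therefore gives Doob's theorem in the following form: for every integrable $F$ with values in a separable Banach space,
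$$\mathrm E_n\|F(P)-F(P^*)\|\to0\qquad\mathbf P\text{-almost surely},\tag{3}$$
where $\mathrm E_n$ integrates over $P$.

### 2.3 RKHS Preliminaries

The next assumption is used only for Theorem 2.

**Assumption 3.** The space $\mathcal O$ is compact metric, and $\mu$ is a probability measure with full support. The kernel $K$ is continuous and positive semidefinite, and its centered Gaussian process $\eta$ has continuous paths. The closure $\mathbb B$ of its RKHS $\mathcal H$ in $C(\mathcal O)$ contains the constants. The model is
$$\mathcal M=\{P_\eta:\eta\in\mathbb B\},\qquad p_\eta=e^\eta\Big/\int e^\eta\,d\mu,$$
and $\Pi$ is the prior induced by the process.

We use standard facts about this prior (van der Vaart & van Zanten, 2008). It has full support in $\mathbb B$ and Cameron–Martin space $\mathcal H$. For an orthonormal basis $(e_j)$ of $\mathcal H$, we have $\eta=\sum_j\xi_je_j$ with independent standard normal $\xi_j$.

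The tangent space $\mathcal T_P$ is the $L^2(P)$-closure of $\{f-Pf:f\in\mathbb B\}$. Since $1\in\mathbb B$, the mean-zero RKHS $\mathcal H_P=\{h\in\mathcal H:Ph=0\}$ is dense in $\mathcal T_P$. For a *universal* kernel, $\mathbb B=C(\mathcal O)$ and the model is nonparametric.

## 3. Debiasing a Posterior Draw

Fix $k$ and let $s_\theta=(s_{\theta,1},\dots,s_{\theta,k})^\top$. Define the following functions of $\theta$ and the data:
$$S=\sqrt n\,\mathbb P_ns_\theta,\qquad I=P_\theta[s_\theta s_\theta^\top],\qquad J=I+k^{-1}\mathrm{Id},$$
$$U=J^{-1}S+k^{-1}J^{-1/2}N,\tag{4}$$
where $N$ is an independent standard normal vector. Given $\theta$, and with data from $P_\theta$, the covariance of $U$ is
$$\Sigma=J^{-1}IJ^{-1}+k^{-2}J^{-1}.$$

**The estimator.** Draw $\theta^0$ from the posterior, evaluate (4) at $\theta^0$, and return
$$\widehat P_n=P_{\theta^0+U/\sqrt n}.$$
This is a ridge-regularized Fisher scoring step with a small jitter. It uses the model and the prior, and nothing about any target.

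**Theorem 1 (One plug-in competes with every estimator).** Under Assumptions 1 and 2, there is a sequence $k_n^*\to\infty$, depending only on the parametrized model and on $\Pi$, such that the following hold whenever $k=k_n\to\infty$ and $k_n\le k_n^*$.

(i) For every $n$, every target $\psi$ with values in a separable pseudometric space $(D,d)$, every estimator $T$ and every $t\ge0$,
$$\mathbf P\big(d(\psi(\widehat P_n),\psi(P^*))>4t\big)\le4\,\mathbf P\big(d(T,\psi(P^*))>t\big)+3/k_n.$$

(ii) Let $\phi$ be a field with $\phi_\theta\in\mathcal T_\theta$ almost everywhere, and let $\varepsilon>0$. Uniformly over real targets $\psi$, estimators $T$ and $t\ge0$,
$$\begin{aligned}&\mathbf P\big(|\psi(\widehat P_n)-\psi(P^*)-\mathbb P_n\phi_{\theta^*}|>4t+\varepsilon/\sqrt n\big)\\&\qquad\le4\,\mathbf P\big(|T-\psi(P^*)-\mathbb P_n\phi_{\theta^*}|>t\big)+o(1).\end{aligned}$$

Part (i) covers irregular targets and the density itself. Part (ii), with $t$ of smaller order than $n^{-1/2}$, gives exact efficiency.

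**Corollary 1.** In the setting of Theorem 1:

(a) If $\psi$ has any $\Pi$-efficient estimator, then $\psi(\widehat P_n)$ is $\Pi$-efficient, with the same influence function.

(b) Let $\psi$ take values in a separable Banach space. Suppose that $\sqrt n(T_n-\psi(P^*))$ is tight under $\mathbf P$, and that $\ell(T_n)$ is $\Pi$-efficient for $\ell\circ\psi$ for every continuous linear functional $\ell$. Then $\|\psi(\widehat P_n)-T_n\|=o_{\mathbf P}(n^{-1/2})$.

(c) In (a), suppose that $\|\phi_P\|_P>0$ almost surely. Fix $B\ge1$, draw $W_1,\dots,W_B$ independently from $N(0,\Sigma(\theta^0))$, and put $d_b=\psi(P_{\theta^0+W_b/\sqrt n})-\psi(P^0)$. The Student interval
$$\psi(\widehat P_n)\pm t_{B,1-\alpha/2}\Big(B^{-1}\sum_bd_b^2\Big)^{1/2}$$
has coverage under $P^*$ tending to $1-\alpha$ in $\Pi$-probability.

The studentization in (c) follows the cheap bootstrap of Lam (2022), but no refitting is needed.

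The competitor in (a) is never computed. It may be a TMLE, a higher-order estimator that works below the $n^{-1/4}$ nuisance rate, or any other procedure.

The difficulty in the proof is that $\widehat P_n$ is no longer a posterior draw, while $\psi$ is only measurable. We proceed in three steps.

1. We construct a second increment $V$ that asymptotically preserves the posterior. Any competitor then estimates both $\psi(P_\theta)$ and $\psi(P_{\theta+V/\sqrt n})$, so these two values are close.
2. We tune $V$ so that $(\theta,V)$ and $(\theta,U)$ have asymptotically the same law, although they depend on the data differently. The bound on the increment of $\psi$ then transfers from $V$ to $U$.
3. We use separability of the space of fields to choose one sequence $k_n$ for all targets.

**Remark 1 (Approximate sampling).** The difference $\psi(\widehat P_n)-T_n$ depends only on $(\theta^0,\mathbf O)$ and independent noise. Hence (a) remains true for any sampler whose joint law with the data is contiguous to (2). A bounded expected Kullback–Leibler divergence of the sampler from the posterior is sufficient.

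## 4. Debiasing with RKHS

Under Assumption 3, the update can be the KDPE step. It needs no truncation or jitter, and no competitor has to be assumed. Draw $P^0$ from the posterior and set
$$h_n=\operatorname*{arg\,min}_{h\in\mathcal H_{P^0},\ \|h\|_\infty\le1/2}\ \big\{-\mathbb P_n\log(1+h)+\lambda\|h\|_{\mathcal H}^2\big\},\qquad\widehat p_n\propto e^{h_n}p^0.\tag{5}$$
The objective is that of Cho et al. The sup-norm constraint is inactive with probability tending to one. The exponential keeps the estimate in the model. For universal kernels, the original update $(1+h_n)p^0$ may be used instead throughout.

Call $\psi$ *calm* at $P$ if, for every $M$,
$$|\psi(Q)-\psi(P)|=O(d_H(Q,P))\quad\text{as }d_H(Q,P)\to0,\ \ Q\in\mathcal M,\ \|\log q\|_\infty\le M.$$

Pathwise differentiability implies calmness. Here we mean differentiability along all paths that are differentiable in quadratic mean, and it suffices to require it for paths with uniformly bounded log-densities. To see the implication, suppose calmness fails. We can then choose $Q_j$ and $t_j\downarrow0$ with $d_H(Q_j,P)=o(t_j)$ and $|\psi(Q_j)-\psi(P)|\ge t_j$. The path equal to $Q_j$ at $t_j$ and to $P$ elsewhere has score zero, but $\psi$ does not have derivative zero along it.

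For $f\in L^2(P)$, let $f^\lambda$ minimize $\|f-g\|_P^2+2\lambda\|g\|_{\mathcal H}^2$ over $g\in\mathcal H_P$. Then $\|f^\lambda\|_P\le\|f\|_P$. If $f\in\mathcal T_P$, density gives $\|f-f^\lambda\|_P\to0$ as $\lambda\to0$.

**Theorem 2 (All pathwise differentiable parameters).** Let Assumption 3 hold, and let $\psi$ be a real target that is calm at $\Pi$-almost every $P$. At almost every $P=P_\eta$ there is $\phi_P\in\mathcal T_P$ with
$$\tfrac{d}{dt}\psi(P_{\eta+tf})\big|_{t=0}=P[\phi_Pf]\qquad\text{for all }f\in\mathbb B.$$
This is the efficient influence function when $\psi$ is pathwise differentiable. For the estimator (5), let $R_n=\psi(\widehat P_n)-\psi(P^*)-\mathbb P_n\phi_{P^*}$.

(i) If $\lambda=\lambda_n\to0$ and $n\lambda_n^6\to\infty$, then $R_n=o_{\mathbf P}(n^{-1/2})$.

(ii) For $\Pi$-almost every $P^*$, every fixed $\lambda>0$ and every $t>0$, under sampling from $P^*$,
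$$\limsup_{n\to\infty}\ \Pr\big(\sqrt n\,|R_n|>t\big)\le\frac{\|\phi_{P^*}-\phi_{P^*}^\lambda\|_{P^*}^2}{t^2}.$$
The right-hand side tends to zero with $\lambda$.

### 4.1 Models and Target Parameters

**Observational studies.** Let $O=(X,A,Y)\in[0,1]^d\times\{0,1\}^2$ with $\mu$ uniform. Let $K$ be a Matérn kernel of any smoothness $\nu>0$ in $x$, multiplied by the identity kernel in $(a,y)$.

Consider targets $\int F(x,p(x,\cdot,\cdot))\,dx$, where $F$ is bounded and Lipschitz in its second argument on compact subsets of $(0,\infty)^4$, uniformly in $x$. They are calm, and so are locally Lipschitz functions of finitely many of them. Examples are the average treatment effect, relative risk, odds ratio, the effect in any fixed Borel subgroup of positive measure, the value of the optimal treatment rule, and entropy.

Theorem 2 includes $\nu<d/4$. In that range even $\int p^2$ cannot be estimated at the root-$n$ rate uniformly over the corresponding Hölder balls (Birgé & Massart, 1995).

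**Graphical models.** A sum of universal kernels over the cliques of a graph, each with continuous paths, gives a Markov random field. Step (5) attains the semiparametric bound in the sense of Theorem 2. No projection onto the tangent space has to be derived.

**Remark 2 (Why the iteration is stopped).** At an interior fixed point $P$ of KDPE, $\mathbb P_nh=0$ for all $h\in\mathcal H_P$ (Cho et al., Proposition 2). Then $\mathbb P_n$ and $P$ are proportional as functionals on $\mathcal H$. For a universal kernel they are proportional on $C(\mathcal O)$, so $P=\mathbb P_n$. This is impossible when $P$ has no atoms.

### 4.2 The Exceptional Set Must Depend on the Target

Even targeted estimators cannot always attain the information bound at every truth (Ritov & Bickel, 1990). For plug-in estimators, the next result shows that the order of quantifiers in Theorem 2 cannot be reversed.

**Proposition 1.** Let Assumptions 1 and 2 hold, with $\dim\mathcal T_\theta=\infty$ almost everywhere. Let $\widetilde P_n$ be any estimators with values in $\mathcal M$. For $\Pi$-almost every $P^*$, there is a $d_H$-Lipschitz, everywhere pathwise differentiable $\psi$ such that $\sqrt n(\psi(\widetilde P_n)-\psi(P^*))$ is not tight under $P^*$.

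This applies under Assumption 3 whenever $\mathcal H$ is infinite-dimensional.

## 5. Conclusions and Practical Benefits

Under Assumptions 1 and 2, an analyst can fit one distribution before the targets are specified. At prior-typical truths, no method tailored to a target has a better rate, or is efficient when the plug-in is not. Under Assumption 3, one KDPE step from a posterior draw is efficient in this sense for all pathwise differentiable parameters.

The results have several limits. They are not minimax guarantees, and they do not cover truths drawn from a law singular to the prior or targets selected using the data. The sequence $k_n^*$ is not explicit, and we do not analyze the cost of posterior sampling. We also do not prove that the convergence in Theorem 2(i) holds at almost every individual truth. Our pointwise statement is Theorem 2(ii).

## Appendix A. Theory for General Models

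In this appendix, $(\theta,\mathbf O)$ is a pair with the law in (2). We write $\theta^v=\theta+v/\sqrt n$ and $\psi(\theta)=\psi(P_\theta)$. For a field $g$, put
$$G_n(g;\theta)=\sqrt n\,\mathbb P_ng_\theta,\qquad a(g)=P_\theta[g_\theta s_\theta]\in\mathbb R^k,$$
$$\mathcal E_n(g;v)=G_n(g;\theta^v)-G_n(g;\theta)+a(g)^\top v.$$
Chebyshev's inequality, conditionally on $\theta$, gives
$$\mathbf P(|G_n(g;\theta)|>\varepsilon)\le\beta_\varepsilon(g):=\mathbf E\min\{1,\|g_\theta\|_{P_\theta}^2/\varepsilon^2\}.\tag{6}$$

Equip the fields with the metric $\mathbf E\min\{1,\|g_\theta-g'_\theta\|_{P_\theta}\}$. By truncation, the fields in $L^2(\Pi(d\theta)P_\theta(do))$ are dense, so the space of fields is separable.

An *elementary field* is a finite sum of terms $c(\theta)(f-P_\theta f)$, with $c$ bounded Lipschitz and $f$ bounded measurable. Elementary fields are dense. Indeed, the products $c(\theta)f(o)$ span a dense subspace of that $L^2$ space, and centering is a contraction.

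### A.1 Fixed Shifts

**Lemma 1.** Fix $k$ and $v\in\mathbb R^k$. For every real Borel function $F$ and every field $g$, both $F(\theta^v)-F(\theta)$ and $\mathcal E_n(g;v)$ tend to zero in probability.

*Proof.* By Assumption 1, $\Pi$ has a density $\pi$ with respect to the product of Lebesgue measure on $\mathbb R^k$ and the law of the other components. Translation is continuous in $L^1$. Hence the law of $\theta^v$ converges to $\Pi$ in total variation, and
$$\pi(\theta^v)/\pi(\theta)\to1\quad\text{in probability}.\tag{7}$$
Approximating $F$ in $\Pi$-probability by continuous functions proves the first claim.

Differentiability in quadratic mean implies local asymptotic normality (van der Vaart, 1998, Theorem 7.2):
$$\Lambda_n:=\sum_{i\le n}\log\frac{p_{\theta^v}}{p_\theta}(O_i)=v^\top S-\tfrac12v^\top Iv+o_{\mathbf P}(1)=O_{\mathbf P}(1).\tag{8}$$
If the data were drawn from $P_{\theta^v}$, the law of $(\theta^v,\mathbf O)$ would be within $o(1)$ of (2) in total variation. A change of measure therefore gives, for any sets $B_n$ and any $r>0$,
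$$\mathbf P((\theta^v,\mathbf O)\in B_n)\le\mathbf P(\Lambda_n<-r)+e^r\{\mathbf P((\theta,\mathbf O)\in B_n)+o(1)\}.\tag{9}$$

For bounded $f$, Assumption 2 gives $\sqrt n(P_{\theta^v}-P_\theta)f\to P_\theta[fs_\theta]^\top v$. This proves the second claim for elementary fields.

By (6), (9) and Cauchy–Schwarz, $\limsup_n\mathbf P(|\mathcal E_n(g;v)|>\varepsilon)$ tends to zero as the field $g$ tends to zero. Linearity and density finish the proof. ∎

### A.2 A Move That Preserves the Posterior

The matrices $I$, $J$ and $\Sigma$ commute, and $0\prec\Sigma\preceq2J^{-1}$. Hence $\Gamma=\Sigma-\frac14\Sigma I\Sigma$ is positive definite. With a fresh standard normal vector $N'$, define
$$V=\tfrac12\Sigma S+\Gamma^{1/2}N'.$$
Given $\theta$, both $U$ and $V$ have mean zero and covariance $\Sigma$. Let $W$ have conditional law $N(0,\Sigma)$.

**Lemma 2.** For fixed $k$, as $n\to\infty$:

(a) the laws of $(\theta,U)$ and $(\theta,V)$ converge in total variation to that of $(\theta,W)$;

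(b) Lemma 1 holds with $V$ in place of $v$;

(c) the total variation distance between the laws of $(\theta^V,\mathbf O)$ and $(\theta,\mathbf O)$ tends to zero.

*Proof.* (a) Given $\theta$, $S$ converges weakly to $N(0,I)$. Each of $U$ and $V$ is a linear function of $S$ plus independent nondegenerate Gaussian noise. Their conditional densities therefore converge pointwise. Apply Scheffé's lemma and integrate over $\theta$.

(b) Let $q(\theta,\cdot)$ be the density of $V$ given $(\theta,\mathbf O)$. Its supremum $\bar q(\theta)$ is finite and depends on neither $n$ nor the data. Let $B_n(v)$ be jointly measurable events determined by $(\theta,\mathbf O)$, with $\mathbf P(B_n(v))\to0$ for each $v$. Then
$$\mathbf P(B_n(V))\le\mathbf P(|V|>r)+\Pi(\bar q>r)+r\int_{|v|\le r}\mathbf P(B_n(v))\,dv.\tag{10}$$
The right-hand side tends to zero if we let $n\to\infty$ and then $r\to\infty$.

(c) Hold the data and the other components of $\theta$ fixed, and use $\theta^V$ as a Metropolis–Hastings proposal for the posterior. At $V=v$, the acceptance ratio is
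$$\frac{\pi(\theta^v)}{\pi(\theta)}\;e^{\Lambda_n}\;\frac{q(\theta^v,-v)}{q(\theta,v)}.$$
Fix $v$. By Lemma 1, moving from $\theta$ to $\theta^v$ changes $\Sigma$ and $\Gamma$ by $o_{\mathbf P}(1)$, and changes $S$ to $S-Iv+o_{\mathbf P}(1)$.

Put $m=S-Iv/2$. Up to $o_{\mathbf P}(1)$, the forward and reverse Gaussian residuals are
$$v-\tfrac12\Sigma S=\Gamma\Sigma^{-1}v-\tfrac12\Sigma m,\qquad-v-\tfrac12\Sigma(S-Iv)=-\Gamma\Sigma^{-1}v-\tfrac12\Sigma m.$$
Expanding their quadratic forms in $\Gamma^{-1}$ gives
$$\log\frac{q(\theta^v,-v)}{q(\theta,v)}=-v^\top m+o_{\mathbf P}(1).$$
By (8), $\Lambda_n=v^\top m+o_{\mathbf P}(1)$. Together with (7), this shows that the acceptance ratio tends to one in probability. By (10), the same holds at $v=V$.

The Metropolis–Hastings output has exactly the joint law (2) with the data. It equals $\theta^V$ with probability tending to one, which proves (c). ∎

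### A.3 Proof of Theorem 1

**Step 1: choice of $k_n^*$.** Fix a dense sequence of fields $g^{(1)},g^{(2)},\dots$. By Lemma 2, there are integers $1=n_1<n_2<\cdots$ with the following properties at level $k$, for all $n\ge n_k$:

- the three total variation distances in Lemma 2 are at most $1/k$;
- $\mathbf P(|\mathcal E_n(g^{(l)};V)|>1/k)\le1/k$ for every $l\le k$.

Set $k_n^*=\max\{k:n_k\le n\}$. From now on, $k=k_n$.

For any field $g$, the vector $J^{-1}a(g)$ attains the minimum
$$\min_{b\in\mathbb R^k}\big\{\|g_\theta-b^\top s_\theta\|_{P_\theta}^2+|b|^2/k\big\}=\|g_\theta\|_{P_\theta}^2-a(g)^\top J^{-1}a(g).\tag{11}$$
The minimum is nonnegative, so $a(g)^\top\Sigma a(g)\le2\|g_\theta\|_{P_\theta}^2$. Bounding the three terms of $\mathcal E_n$ separately gives
$$\mathbf P(|\mathcal E_n(g;V)|>3\varepsilon)\le4\beta_\varepsilon(g)+1/k_n.$$
Apply this to $g-g^{(l)}$ and use density. We obtain
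$$\mathcal E_n(g;V)=o_{\mathbf P}(1)\quad\text{for every field }g.\tag{12}$$

**Step 2: part (i).** Any independent randomization of $T$ can be appended to the data without changing the total variation bounds. Let $\alpha=\mathbf P(d(T,\psi(\theta))>t)$. The triangle inequality through $T$, with the bound in Lemma 2(c), gives
$$\mathbf P\big(d(\psi(\theta^V),\psi(\theta))>2t\big)\le2\alpha+1/k_n.$$
This event depends only on $(\theta,V)$. We may therefore replace $V$ by $U$ at an additional cost of $2/k_n$. By (2),
$$\mathbf P\big(d(\psi(\widehat P_n),\psi(P^0))>2t\big)\le2\alpha+3/k_n.$$
Again by (2) and the triangle inequality through $T$, we have $\mathbf P(d(\psi(P^0),\psi(P^*))>2t)\le2\alpha$. Adding the two bounds proves (i).

**Step 3: part (ii).** Write $a=a(\phi)$ and define
$$\rho(\theta)=T-\psi(\theta)-\mathbb P_n\phi_\theta,\qquad\Delta(\theta,v)=\psi(\theta^v)-\psi(\theta)-a^\top v/\sqrt n.$$
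Now let $\alpha=\mathbf P(|\rho(\theta)|>t)$. We have the identity
$$\Delta(\theta,V)=\rho(\theta)-\rho(\theta^V)-\mathcal E_n(\phi;V)/\sqrt n.$$
The bound in Lemma 2(c) and (12) give
$$\mathbf P\big(|\Delta(\theta,V)|>2t+\varepsilon/(2\sqrt n)\big)\le2\alpha+o(1).\tag{13}$$
The function $\Delta$ does not involve the data. Hence (13) also holds with $U$ or $W$ in place of $V$.

Given $\theta$, the variable $Y_n=a^\top U-G_n(\phi;\theta)$ has mean zero and variance
$$\|\phi_\theta-a^\top J^{-1}s_\theta\|_{P_\theta}^2+k^{-2}a^\top J^{-1}a.\tag{14}$$
Since $\phi_\theta\in\mathcal T_\theta$, the minimum in (11) tends to zero as $k\to\infty$. Thus (14) tends to zero and $Y_n=o_{\mathbf P}(1)$.

Finally, with $U$ and $Y_n$ evaluated at $\theta^0$,
$$\psi(\widehat P_n)-\psi(P^*)-\mathbb P_n\phi_{\theta^*}=\Delta(\theta^0,U)+Y_n/\sqrt n-\rho(\theta^0)+\rho(\theta^*).$$
A union bound and (2) prove (ii). None of the $o(1)$ terms depends on $\psi$, $T$ or $t$. ∎

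### A.4 Proof of Corollary 1

(a) Take $t=\varepsilon/\sqrt n$ in Theorem 1(ii).

(b) Put $X_n=\sqrt n(\psi(\widehat P_n)-T_n)$. By tightness, there is a finite-dimensional subspace $F$ such that $\sqrt n(T_n-\psi(P^*))$ is within $\varepsilon$ of $F$ with probability at least $1-\varepsilon$. Apply Theorem 1(i) with $d(x,y)=\operatorname{dist}(x-y,F)$. It shows that $\operatorname{dist}(X_n,F)\le5\varepsilon$ with probability at least $1-5\varepsilon-o(1)$.

Choose finitely many functionals $\ell_i$ of norm one with $\|x\|\le2\max_i|\ell_i(x)|$ on $F$. On the preceding event,
$$\|X_n\|\le15\varepsilon+2\max_i|\ell_i(X_n)|.$$
The last term is $o_{\mathbf P}(1)$ by (a), and $\varepsilon$ is arbitrary.

(c) By (13) for $W$,
$$\sqrt n\,d_b=(a^\top\Sigma a)^{1/2}N_b+o_{\mathbf P}(1),$$
where the $N_b$ are i.i.d. standard normal and independent of $(\theta^*,\theta^0,\mathbf O)$. Since (14) tends to zero, $a^\top\Sigma a-\|\phi_{P^0}\|_{P^0}^2=o_{\mathbf P}(1)$. Applying (3) to $\arctan\|\phi_P\|_P$ lets us replace $P^0$ by $P^*$.

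Given $P^*$, the vector $(\sqrt n\,\mathbb P_n\phi_{P^*}/\|\phi_{P^*}\|_{P^*},N_1,\dots,N_B)$ converges to a standard normal vector. This gives the Student limit and the claim. ∎

### A.5 Proof of Proposition 1

For an integer $r$, let $A_r$ be the set of $\theta$ at which
$$P_\theta^n\big(\sqrt n\,d_H(\widetilde P_n,P_\theta)>r\big)\le1/4\quad\text{for all }n.$$
Fix $k$. By Lemma 2(b), $\mathbf P(\theta\in A_r,\ \theta^V\in A_r)\to\Pi(A_r)$. The event $\{\theta\in A_r,\ \sqrt n\,d_H(\widetilde P_n,P_\theta)>r\}$ has probability at most $\Pi(A_r)/4$. By Lemma 2(c), the same holds for $\theta^V$, up to $o(1)$. Hence
$$\mathbf P\big(\sqrt n\,d_H(P_\theta,P_{\theta^V})\le2r\big)\ge\Pi(A_r)/2-o(1).$$
Assumption 2 and Lemma 2(a) then give $\Pi(A_r)\le2\,\mathbf P(W^\top IW\le4r^2)$.

Since $\dim\mathcal T_\theta=\infty$, eigenvalue interlacing shows that the number of eigenvalues of $I$ above $1/k$ tends to infinity with $k$. Each gives an eigenvalue of $\Sigma I$ of at least $1/4$. Thus $W^\top IW\to\infty$ in probability, and $\Pi(A_r)=0$.

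Consequently, at almost every $P^*$ there are sample sizes $m_j$ such that
$$d_H(\widetilde P_{m_j},P^*)>t_j:=4^j/\sqrt{m_j}$$
with probability above $1/4$. Since $d_H$ is bounded, $m_j\to\infty$. Define
$$\psi(Q)=\sum_{j\ge1}2^{-j}\Big(\sqrt{d_H(Q,P^*)^2+t_j^2}-t_j\Big).$$
This function is 1-Lipschitz and continuously Fréchet differentiable in $\sqrt q\in L^2(\mu)$, and it vanishes at $P^*$. With probability above $1/4$, we have $\sqrt{m_j}\,\psi(\widetilde P_{m_j})\ge(\sqrt2-1)2^j$. ∎

## Appendix B. KDPE Theory

Assumption 3 holds throughout. Unmarked norms and inner products are those of $\mathcal H$, or the associated operator norm. Write $\kappa^2=\sup_oK(o,o)$ and $K_o=K(o,\cdot)$, and put
$$m_P=\int K_o\,dP,\qquad C_P=\int K_o\otimes K_o\,dP,\qquad Z_P=\sqrt n\,(m_{\mathbb P_n}-m_P).$$
The path $t\mapsto P_{\eta+tf}$ has $d_H$-speed equal to the standard deviation of $f$. Therefore
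$$\|p_\eta-p_{\eta'}\|_{L^1(\mu)}\le d_H(P_\eta,P_{\eta'})\le\|\eta-\eta'\|_\infty.\tag{15}$$

Until Section B.5, $\psi$ is $L$-Lipschitz for $d_H$, and we write $\Psi(\eta)=\psi(P_\eta)$. A real Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure (Phelps, 1978).

The derivative of $\Psi$ in direction $f$ is bounded by $L\|f-Pf\|_P$. It is thus represented by some $\phi_P\in\mathcal T_P$ with $\|\phi_P\|_P\le L$. Projecting onto the first $k$ centered basis functions and letting $k\to\infty$ gives a jointly measurable version.

### B.1 A Competitor for Each Target

The next lemma supplies a target-specific estimator to compare with. It rests on the Brascamp–Lieb inequality and on the integration by parts behind the van Trees inequality (Gill & Levit, 1995).

**Lemma 3.** Let $T_n=\mathrm E_n\psi$. For every sample,
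$$n\operatorname{Var}_n\psi\le\mathrm E_n\|\phi_P\|_P^2.\tag{16}$$
For $\Pi$-almost every $P^*$,
$$T_n=\psi(P^*)+\mathbb P_n\phi_{P^*}+o_{P^*}(n^{-1/2}),\qquad\|Z_{P^0}\|=O_{P^*}(1).$$

*Proof.* **Step 1: the variance bound.** For a density $e^{-\Phi}$ on $\mathbb R^k$ with $\Phi\in C^2$ and $\nabla^2\Phi\succeq\mathrm{Id}$, and for Lipschitz $f$, the inequality of Brascamp & Lieb (1976) gives
$$\operatorname{Var}f\le E[\nabla f^\top(\nabla^2\Phi)^{-1}\nabla f].$$
Given $(\xi_j)_{j>k}$, the posterior of $(\xi_1,\dots,\xi_k)$ has $\nabla^2\Phi=\mathrm{Id}+n\operatorname{Cov}_P(e_1,\dots,e_k)$. The partial derivatives of $\Psi$ are $P[\phi_Pe_j]$. As in (11), the quadratic form is at most $\|\phi_P\|_P^2/n$.

The posterior is equivalent to the prior, so the tail $\sigma$-field of $(\xi_j)$ is trivial under it. Reverse martingale convergence as $k\to\infty$ proves (16).

Let $\bar P_n=\mathrm E_nP$. Apply (16) to $P\mapsto Pf$ for bounded $f$. The law of total variance gives
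$$(n+1)\operatorname{Var}_n(Pf)\le\bar P_nf^2.\tag{17}$$

**Step 2: an exact expansion.** Define
$$\varphi_n(o)=(n+1)\frac{\operatorname{Cov}_n(\psi,p(o))}{\bar p_n(o)},\qquad b_n(P)=T_n-\psi(P)+P\varphi_n,$$
and put $v_n=\operatorname{Var}_n\psi$ and $w_n=\bar P_n\varphi_n^2$. The function $\varphi_n$ is bounded, and $\bar P_n\varphi_n=0$. Bayes' rule gives $T_{n+1}=T_n+\varphi_n(O_{n+1})/(n+1)$. Telescoping,
$$n(T_n-\psi(P^*))=\sum_{i=0}^{n-1}b_i(P^*)+\sum_{i=0}^{n-1}\{\varphi_i(O_{i+1})-P^*\varphi_i\}.\tag{18}$$

Since $\operatorname{Cov}_n(\psi,P\varphi_n)=w_n/(n+1)$, inequality (17) gives
$$0\le\mathrm E_nb_n^2\le v_n-\frac{w_n}{n+1}=(n+1)\,\mathbf E[v_{n+1}\mid O_1,\dots,O_n]-nv_n.\tag{19}$$
Summing and using (16) yields $\sum_i\mathbf E\,b_i(P^*)^2\le\mathbf E\|\phi_{P^*}\|_{P^*}^2$. By Cauchy–Schwarz, the first sum in (18) is $o(\sqrt n)$ almost surely.

**Step 3: convergence of $\varphi_n$.** The variable $\|p_\eta\|_\infty\le e^{2\|\eta\|_\infty}$ is integrable by Fernique's theorem. So (3) gives $\bar p_n/p^*\to1$ uniformly, almost surely. By (19), $w_n\le(n+1)v_n$. With (16) and (3), this shows
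$$\limsup_n\|\varphi_n\|_{P^*}\le\|\phi_{P^*}\|_{P^*}.$$

Integration by parts in $\xi_j$ gives
$$n\operatorname{Cov}_n(\psi,Pe_j)=\mathrm E_nP[\phi_Pe_j]-\operatorname{Cov}_n(\psi,\xi_j).$$
The last term tends to zero, because $v_n\to0$ and the martingale $\mathrm E_n\xi_j^2$ is almost surely bounded. Hence $\bar P_n[\varphi_ne_j]\to P^*[\phi_{P^*}e_j]$ for every $j$.

Together with $\bar P_n\varphi_n=0$ and the norm bound, this gives $P^*[\varphi_nf]\to P^*[\phi_{P^*}f]$ for every $f\in\mathcal T_{P^*}$. Taking $f=\phi_{P^*}$ shows that $\|\varphi_n-\phi_{P^*}\|_{P^*}\to0$ almost surely.

For almost every $P^*$, the second sum in (18) therefore differs from $n\mathbb P_n\phi_{P^*}$ by a martingale whose predictable variation is $o(n)$ almost surely. Such a martingale is $o_{P^*}(\sqrt n)$, which proves the expansion.

**Step 4: tightness.** Apply (18) to all the targets $Pe_j$ at once, using $\sum_je_j^2\le\kappa^2$. The first sum has $\ell^2$-norm $o(\sqrt n)$ almost surely. The second is an $\ell^2$-valued martingale with predictable variation $O(n)$ almost surely. Thus $\sqrt n\,\|m_{\bar P_n}-m_{P^*}\|=O_{P^*}(1)$.

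By (16), $n\,\mathrm E_n\|m_P-m_{\bar P_n}\|^2\le\kappa^2$. Also $\|Z_{P^*}\|=O_{P^*}(1)$. The triangle inequality finishes the proof. ∎

### B.2 Linearizing the Likelihood Step

Let $Q_P$ be the orthogonal projection onto $\mathcal H_P=m_P^\perp$, and define
$$A_P=Q_P(Q_PC_PQ_P+2\lambda)^{-1}Q_P,\qquad u_P=A_PZ_P.$$
Some element of $\mathcal H$ is at least $1/2$ everywhere, so $\inf_P\|m_P\|>0$. The resolvent identity then gives
$$\|A_P\|\le\frac1{2\lambda},\qquad\|A_P-A_{P'}\|\le C(\lambda^{-1}+\lambda^{-2})\|p-p'\|_{L^1(\mu)},\tag{20}$$
where $C$ depends only on $K$. Since $f^\lambda=A_P\int f(o)K_o\,dP$,
$$P[fu_P]=\langle Z_P,f^\lambda\rangle=\sqrt n\,\mathbb P_nf^\lambda.\tag{21}$$

**Lemma 4.** Let $h$ solve (5) with pre-estimate $P$. Then $\|h\|\le\|Z_P\|/(\lambda\sqrt n)$. If this bound is below $1/(2\kappa)$, then
$$\|\sqrt n\,h-u_P\|\le\frac{\|C_{\mathbb P_n}-C_P\|\,\|Z_P\|}{2\lambda^2}+\frac{\kappa^3\|Z_P\|^2}{\lambda^3\sqrt n}.$$

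*Proof.* The objective is continuous and strongly convex on a closed convex set, so it has a unique minimizer. Comparison with $0$ gives $\lambda\|h\|^2\le\mathbb P_nh=\langle Z_P,h\rangle/\sqrt n$, which is the first bound.

Under the stated condition, the constraint is inactive. For $g\in\mathcal H_P$, the first-order condition reads
$$P[hg]+2\lambda\langle h,g\rangle=\mathbb P_ng-(\mathbb P_n-P)[hg]+\mathbb P_n\frac{gh^2}{1+h}.$$
The function $u_P/\sqrt n$ solves the same equation without the last two terms. Those terms are bounded by $(\|C_{\mathbb P_n}-C_P\|\,\|h\|+2\kappa^3\|h\|^2)\|g\|$. Subtract the two equations and take $g=h-u_P/\sqrt n$. ∎

In both parts of Theorem 2, Lemma 4 gives
$$\|\sqrt n\,h_n-u_{P^0}\|\to0\quad\text{and}\quad\sqrt n\,\|h_n\|_\infty^2\to0\qquad\text{in probability}.\tag{22}$$
For part (i), use (2): the second moments of $\|Z_{P^0}\|$ and $\sqrt n\,\|C_{\mathbb P_n}-C_{P^0}\|$ are at most $\kappa^2$ and $\kappa^4$. For part (ii), use Lemma 3, together with $\|C_{\mathbb P_n}-C_{P^0}\|\to0$, which follows from (3) and the law of large numbers.

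By (15) and (22), the exponential and linear updates are within $o_p(n^{-1/2})$ of each other in $d_H$. For either one, with $\eta^0$ the posterior draw,
$$\psi(\widehat P_n)=\Psi(\eta^0+u_{P^0}/\sqrt n)+o_p(n^{-1/2}).\tag{23}$$

### B.3 Proof of Theorem 2(i) for Lipschitz Targets

Let $(\eta,\mathbf O)$ have the joint law of truth and data, and write $P=P_\eta$ and $u=u_P$. It suffices to prove
$$\sqrt n\,\{\Psi(\eta+u/\sqrt n)-\Psi(\eta)\}=P[\phi_Pu]+o_{\mathbf P}(1).\tag{24}$$
Indeed, (21) and $\phi_P^\lambda\to\phi_P$ make the right-hand side equal to $\sqrt n\,\mathbb P_n\phi_P+o_{\mathbf P}(1)$. Lemma 3 then gives $\Psi(\eta+u/\sqrt n)-T_n=o_{\mathbf P}(n^{-1/2})$. By (2), this also holds at the posterior draw. Equation (23) and Lemma 3 then yield the claim.

**Step 1: decoupling the direction from the starting point.** Put $\delta=\lambda^{1/2}n^{-1/4}$. Then $\delta/\lambda^2\to0$ and $\delta\lambda\sqrt n\to\infty$. Represent
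$$\eta=\sqrt{1-\delta^2}\,\eta'+\delta\zeta,$$
where $\eta'$ and $\zeta$ are independent copies of the Gaussian process. Given these, draw i.i.d. pairs $(O_i,O_i')$ from a maximal coupling of $P$ and $P'=P_{\eta'}$. Compute $Z'$ and $u'=A_{P'}Z'$ from $(\eta',\mathbf O')$. Then $(\eta',u')$ is independent of $\zeta$.

Given $(\eta',\zeta)$, the second moment of $\|Z_P-Z'\|$ is at most $2\kappa^2\|p-p'\|_{L^1(\mu)}$, and that of $\|Z'\|$ is at most $\kappa^2$. By (15), $\mathbf E\|p-p'\|_{L^1(\mu)}^2\le C\delta^2$. Therefore (20) gives
$$\mathbf E\|u-u'\|^2\le C(\delta/\lambda^2+\delta^2/\lambda^4)\to0.\tag{25}$$
It is thus enough to prove (24) with $u'$ in place of $u$.

Put $\eta_t=\eta+tu'/\sqrt n$ for $0\le t\le1$. Since $\mathbf E\|u'\|^2\le\kappa^2/(4\lambda^2)$, the event $\Omega_n=\{\|u'\|\le\delta\sqrt n\}$ has probability tending to one.

Condition on $(\eta',u')$. By the Cameron–Martin formula, the law of $\eta_t$ has a density with respect to the law of $\eta$. The second moment of this density is
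$$\exp\{t^2\|u'\|^2/(n\delta^2)\},\tag{26}$$
which is at most $e$ on $\Omega_n$. By absolute continuity and Fubini's theorem, $\Psi$ is almost surely differentiable at $\eta_t$ for almost every $t$. Hence
$$\sqrt n\,\{\Psi(\eta_1)-\Psi(\eta)\}=\int_0^1D\Psi(\eta_t)[u']\,dt.$$

**Step 2: approximating the derivative.** Choose an elementary field $g$ on $\mathbb B$, as in Appendix A, with $\mathbf E\|\phi_P-g_\eta\|_P^2\le\varepsilon^2$. Split $D\Psi(\eta)[f]=\mathcal G_\eta[f]+\mathcal R_\eta[f]$, where
$$\mathcal G_\eta[f]=P_\eta[g_\eta f],\qquad\mathcal R_\eta[f]=P_\eta[(\phi_{P_\eta}-g_\eta)f].$$
Because $g$ is elementary, (15) gives
$$\sup_t\big|\mathcal G_{\eta_t}[u']-\mathcal G_\eta[u']\big|\le C_g\|u'\|^2/\sqrt n=o_{\mathbf P}(1).$$

By (21), $\mathbf E\,\mathcal R_\eta[u]^2\le\varepsilon^2$. Since $|\mathcal R_\eta[f]|\le C_g\|f\|$, (25) gives $\mathbf E\,\mathcal R_\eta[u']^2\le\varepsilon^2+o(1)$. Conditional Cauchy–Schwarz and (26) now show that, uniformly in $t$,
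$$\mathbf E\big[\mathbf 1_{\Omega_n}|\mathcal R_{\eta_t}[u']|\big]\le\sqrt e\,\varepsilon+o(1).$$
Integrate over $t$, let $n\to\infty$, and then let $\varepsilon\to0$. This proves (24). ∎

### B.4 Proof of Theorem 2(ii) for Lipschitz Targets

Define
$$\omega_r(P)=\sup_{0<\|h\|\le r}\frac{|\Psi(\eta+h)-\Psi(\eta)-P[\phi_Ph]|}{\|h\|}\le2L\kappa.$$
The unit ball of $\mathcal H$ is relatively compact in $C(\mathcal O)$, and $\Psi$ is Lipschitz. Hence $\omega_r(P)\to0$ as $r\to0$ at every point of Gâteaux differentiability.

Apply (3) to $\omega_r$ for rational $r$, to $p$, and to $\int\phi_P(o)K_o\,dP$. With (20), it follows that at almost every $P^*$ and for every $\lambda$, we have $\|\phi_{P^0}^\lambda-\phi_{P^*}^\lambda\|\to0$ in probability. Since $\|Z_{P^0}\|=O_{P^*}(1)$, equations (21) and (23) give
$$\sqrt n\,\{\psi(\widehat P_n)-\psi(P^0)\}=\langle Z_{P^0},\phi_{P^*}^\lambda\rangle+o_{P^*}(1).$$

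For $f$ in a fixed countable dense subset of $\mathcal H$, put $\chi_f(P)=\psi(P)-Pf$. Outside one null set, Lemma 3 holds for all these targets. Rearranging,
$$\sqrt n\,R_n=\sqrt n\,\{\chi_f(P^0)-\mathrm E_n\chi_f\}+\langle Z_{P^0},\phi_{P^*}^\lambda-f\rangle+o_{P^*}(1).$$
By (16) and (3), the second moment of the first term, given the data, almost surely has limit superior at most $\|\phi_{P^*}-f+P^*f\|_{P^*}^2$.

Apply Chebyshev's inequality at a level $t'<t$. Then let $f\to\phi_{P^*}^\lambda$ in $\mathcal H$, using tightness of $\|Z_{P^0}\|$. Finally let $t'\uparrow t$. ∎

### B.5 From Lipschitz Targets to Calm Targets

We use the two-envelope argument of Malý (1999). For integers $M$ and $L$, let $\psi_M$ be $\psi$ truncated to $[-M,M]$, and let $\mathcal M_M=\{Q\in\mathcal M:\|\log q\|_\infty\le M\}$. Define
$$\psi^-(P)=\inf_{Q\in\mathcal M_M}\{\psi_M(Q)+L\,d_H(P,Q)\},\qquad\psi^+(P)=\sup_{Q\in\mathcal M_M}\{\psi_M(Q)-L\,d_H(P,Q)\}.$$
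Both functions are $L$-Lipschitz on $\mathcal M$, and $\psi^-\le\psi_M\le\psi^+$ on $\mathcal M_M$. Put
$$E_{M,L}=\{P:\ \|\log p\|_\infty<M,\ \ \psi^-(P)=\psi^+(P)\in(-M,M)\}.$$
Suppose $\psi$ is calm at $P$, and take $M$ large. Since $\psi_M$ is bounded, for large $L$ we have $|\psi_M(Q)-\psi_M(P)|\le L\,d_H(P,Q)$ on all of $\mathcal M_M$. Then $P\in E_{M,L}$. These countably many sets therefore cover almost every $P$.

At almost every point of $E_{M,L}$, both envelopes are Gâteaux differentiable. Their difference has a local minimum there in the sup norm, so their derivatives agree. The sandwich shows that $\psi$ has the same derivative. This defines $\phi_P$.

Now apply Section B.3 or B.4 to the Lipschitz target $\psi^+-\psi^-$. Its value and influence function vanish at almost every $P^*\in E_{M,L}$. On that set, therefore,
$$(\psi^+-\psi^-)(\widehat P_n)=o_p(n^{-1/2}).$$
By (3) and (22), $\|\log\widehat p_n-\log p^*\|_\infty\to0$ in probability. So, with probability tending to one, $\widehat P_n\in\mathcal M_M$ and the truncation is inactive. The sandwich gives
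$$\psi(\widehat P_n)=\psi^+(\widehat P_n)+o_p(n^{-1/2})\qquad\text{on }\{P^*\in E_{M,L}\}.$$
Both conclusions for $\psi^+$ thus transfer to $\psi$ on $E_{M,L}$. Taking the countable union completes the proof of Theorem 2. ∎
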